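# Which Points Must an Accurate Coreset Keep? A Local Carathéodory Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Carathéodory's theorem bounds the size of an accurate coreset by the rank $r$ of the kernelized data, but gives no control over which points are kept. We prove a local version. Every dataset has an unbiased random accurate coreset that keeps each point with probability at most $7$ times its $\ell_1$ Lewis weight. The constant cannot be smaller than $2$, and no constant works for leverage scores. More generally, Lewis weight sampling can be made exact, with nonnegative weights, at asymptotically no cost in inclusion probabilities or variance. This yields a corrected form of the statistical-dimension bound of Ranjan and Shit for regularized regression. We also maintain an accurate coreset of a stream of $n$ polynomially bounded integer vectors while admitting only $O(r\log n)$ points in total, which is optimal.

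**Keywords:** Accurate Coreset · Lewis Weights · Regularized Regression · Online Algorithms

## 1 Introduction

An accurate coreset is a reweighted part of a dataset on which every query has exactly its original loss. In the framework of Ranjan and Shit [1], a *Kernelization* maps the points to vectors $z_1,\dots,z_n$ in which the loss is linear. One then looks for a sparse $w\in\mathbb R^n_{\ge0}$ with
$$\sum_i w_iz_i=\sum_i z_i .$$

For regularized regression, [1] lists the data and the regularizer as rows of one matrix and counts only the selected data rows. That number is taken to be the sum of their leverage scores. This step presumes a local form of Carathéodory's theorem, in which every group of rows contributes only its share of the rank. For leverage scores the presumption is false (Section 4). We ask whether it is true for some other score:

> *Can the rank be divided among the points so that an accurate coreset needs each point only in proportion to its share?*

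The answer is yes, and the shares are the $\ell_1$ Lewis weights $\ell_i$. Our contributions are the following.

- **A local Carathéodory theorem** (Theorem 4). There is a random accurate coreset with $\mathbb Ew=\mathbf 1$ and $\Pr[w_i>0]\le7\ell_i$ for every $i$. Hence, for arbitrary costs $c_i\ge0$, some accurate coreset has at most $r$ points and costs at most $7\sum_ic_i\ell_i$.
- **Exact importance sampling** (Theorem 5). Independent sampling at rates $m\ell_i$ preserves the loss approximately. We preserve it exactly, and match the inclusion probability and variance bounds of independent sampling within a factor $1+16m^{-1/5}$. Proposition 9 gives a converse.
- **Regularized regression** (Corollary 6). The size formula of [1] becomes a valid bound, for a suitable coreset, when $\lambda^2$ is replaced by $\lambda^2s/n$, where $s$ is the value of the formula itself.
- **Online accurate coresets** (Theorem 8). A deterministic algorithm is exact after every arrival, stores fewer than $48r$ points, and admits logarithmically many points per dimension in total. For moment tensors of order $p$, Proposition 10 gives a matching lower bound.

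## 2 Preliminary

### 2.1 Notations

The matrix $Z$ has nonzero rows $z_1,\dots,z_n$ and rank $r$. We identify a coreset with its weight vector. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the nuclear norm is $\|\cdot\|_*$. Logarithms are natural.

For $w\ge0$, let $E$ be the span of the rows in its support, and put
$$\Phi(w)=\min_{L\in GL(E)}\ \sum_iw_i\|Lz_i\|-\log|\det L| .$$
The minimum is attained, because the objective diverges when a singular value of $L$ tends to $0$ or $\infty$. A minimizer $L$ is called a *Lewis position*. On the support of $w$, put $\ell_i(w)=w_i\|Lz_i\|$ and $u_i=Lz_i/\|Lz_i\|$. Differentiating along $(I+tA)L$ gives
$$\sum_i\ell_i(w)\,u_iu_i^T=I_E .\tag{1}$$
Consequently $\ell_i(w)\le1$, $\sum_i\ell_i(w)=\dim E$, and $\Phi(w)=\dim E-\log|\det L|$. The numbers $\ell_i=\ell_i(\mathbf 1)$ are the $\ell_1$ *Lewis weights* of $Z$ [2, 3].

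Our algorithms use real arithmetic, with eigendecompositions and Lewis positions as primitives.

### 2.2 Related Work

Four lines of work are relevant.

- *Accurate coresets.* Fast and streaming versions of Carathéodory's reduction appear in [4, 5, 6]. Exact equations can also be imposed on spectral sparsifiers [7, 8]. These results bound the size of the support. To our knowledge, neither a bound for each point nor a sublinear bound on the number of points ever stored was known.
- *Approximate coresets.* Lewis weight sampling preserves $\ell_1$ norms within $1\pm\varepsilon$ [3]. Online row sampling is studied in [9, 10], and for tensor contraction in [11]. The sample bounds diverge as $\varepsilon\to0$. Our online algorithm has $\varepsilon=0$. Unlike these, it reweights stored points, as exactness requires. Its use of a log-determinant potential follows [9].
- *Signed exact rules.* A basis drawn with probability proportional to its squared volume contains each row with probability equal to its leverage score. It represents $\sum_iz_i$ exactly, but with signed weights. This is the rule of Ermakov and Zolotukhin [12]. So the count in [1] is attainable if negative weights are allowed.
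- *Dependent rounding.* The cube method [13] runs a martingale that preserves linear equations, and sub-isotropic rounding [14] also controls variance. If the equations are to remain exact, these methods leave $O(r)$ coordinates unrounded, and a point of tiny sampling rate may be among them with probability one.

Our walk builds on [13, 14]. It also borrows compensation by the remaining rows from the Gram–Schmidt walk [15]. The dimension count in Lemma 2 is related to the curvature comparison in [8, Lemma 2.1].

## 3 Local Accurate Coreset

We use the conic form of Carathéodory's theorem.

**Theorem 1 (Carathéodory).** *Every nonnegative combination of vectors is a nonnegative combination of a linearly independent subset of them.*

### 3.1 A Framework for Controlling the Selected Points

Fix $m\ge1$ and set
$$\eta=1/m,\qquad \pi_i=m\ell_i,\qquad \Pi=\operatorname{diag}(\pi),\qquad v_i=u_i/\sqrt m .$$
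Then $\sum_i\pi_iv_iv_i^T=I$ and $\|v_i\|^2=\eta$. In the variables $x_i=\pi_iw_i$, accuracy means $\sum_ix_iv_i=\sum_i\pi_iv_i$.

We first construct a coreset that is good for one cost vector $c\ge0$ and one $n\times n$ matrix $H\succeq0$, which tests the variance. Order the rows so that $c_1\ge\dots\ge c_n$, and let $s_t=\sum_{i\le t}\pi_i$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Pi^{1/2}H\Pi^{1/2}$, followed by zeros. Fix $\alpha,\beta,\kappa>0$ with $\eta/\kappa+1/\beta<1$, and put $\nu_t=\mu_{\lfloor\alpha s_t\rfloor+1}$.

In stage $t$ we round the first $t$ coordinates, and the cheaper rows absorb the error. For the current $x$, define
$$F=\{i\le t:0<x_i<1\},\qquad R=\{j>t:0<x_j<2\pi_j\},\qquad D=\eta\sum_{j\notin R}\pi_j .$$

**Definition 1 (Move).** A *move* is a pair $a,b\in\mathbb R^n$, with $a\ne0$ supported on $F$ and $b$ supported on $R$, such that

- (M1) $\sum_i(a_i+b_i)v_i=0$;
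- (M2) $\sum_jb_j^2/\pi_j\le\kappa\|a\|^2$;
- (M3) $a^THa\le\beta\sum_iH_{ii}a_i^2$;
- (M4) $b^THb\le\kappa\nu_t\|a\|^2$.

Condition (M1) consists of $r$ equations. The next lemma shows that a move can exist even when $|F|$ is far smaller than $r$.

**Lemma 2.** *A move exists whenever*
$$(1-\eta/\kappa-1/\beta)\,|F|>D+\alpha s_t .\tag{2}$$
*If $H=0$, the terms $1/\beta$ and $\alpha s_t$ may be omitted.*

*Proof.* Let $A$ have columns $v_i$ for $i\in F$, and let $B$ have columns $\sqrt{\pi_j}\,v_j$ for $j\in R$. The matrix $I-BB^T$ is positive semidefinite with trace $D$. Let $P$ project onto the positive eigenspace of $AA^T/\kappa-BB^T$, and let $\rho$ be its rank. Then
$$\rho=\operatorname{tr}P(I-BB^T)+\operatorname{tr}PBB^T\le D+\operatorname{tr}(AA^T)/\kappa=D+\eta|F|/\kappa .$$

Write the positive part of $AA^T/\kappa-BB^T$ as $CC^T$, where $C$ has $\rho$ columns. Then $AA^T/\kappa\preceq BB^T+CC^T$. Hence the matrix $\binom{K_1}{K_2}=[B\ C]^{\dagger}A/\sqrt\kappa$ has norm at most $1$ and satisfies
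$$A/\sqrt\kappa=BK_1+CK_2 .$$
For $a\in\mathbb R^F$, put $b_j=-\sqrt{\kappa\pi_j}\,(K_1a)_j$. This gives (M2). The $\rho$ linear conditions $K_2a=0$ give (M1).

Next consider the matrix $(H_{ij}/\sqrt{H_{ii}H_{jj}})$ on the indices of $F$ with $H_{ii}>0$. Its trace is at most $|F|$, so at most $|F|/\beta$ of its eigenvalues exceed $\beta$. Requiring $(\sqrt{H_{ii}}\,a_i)_i$ to be orthogonal to their eigenvectors gives (M3).

Finally, require $\Pi^{-1/2}b$ to be orthogonal to the top $\min(n,\lfloor\alpha s_t\rfloor)$ eigenvectors of $\Pi^{1/2}H\Pi^{1/2}$. Together with (M2), this gives (M4).

By (2), we have imposed fewer than $|F|$ linear conditions on $a$, so a nonzero solution exists. If $H=0$, then (M3) and (M4) need no conditions. ∎

**Algorithm 1: Sweep$(c,H)$**

1. Order the rows by decreasing cost and set $x=\pi$.
2. For $t=1,\dots,n$, repeat the following while (2) holds.
   - Find a move $(a,b)$.
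   - Find the largest interval of $\xi$ on which $x+\xi(a+b)$ has its $F$-coordinates in $[0,1]$ and each coordinate $j\in R$ in $[0,2\pi_j]$.
   - Draw $\xi$ from the two endpoints with mean zero, and set $x\leftarrow x+\xi(a+b)$.
3. Return $w=\Pi^{-1}x$.

**Algorithm Description.** Every move removes an index from $F$ or from $R$. An index leaves each set at most once, so there are at most $2n$ moves. The vector $x$ is a martingale, a zero coordinate stays zero, and $0\le x_i\le\max(1,2\pi_i)$. By (M1), the output is an accurate coreset with $\mathbb Ew=\mathbf 1$.

**Lemma 3.** *The output of Algorithm 1 satisfies*
$$\mathbb E\sum_{i:x_i>0}c_i\le\Big(1+\frac{\eta(1+\kappa)+\alpha}{1-\eta/\kappa-1/\beta}\Big)\sum_ic_i\pi_i,\tag{3}$$
$$\mathbb E\,(x-\pi)^TH(x-\pi)\le\big(\sqrt\beta+\sqrt{\kappa/\alpha}\big)^2\operatorname{tr}(H\Pi).\tag{4}$$
*If $H=0$ and (2) is shortened as in Lemma 2, then $\alpha$ and $1/\beta$ may be omitted from (3).*

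*Proof.* Suppose $x_i=y$ at the start of stage $i$. If $y\notin(0,1)$, this coordinate never moves again. Otherwise it continues as a martingale in $[0,1]$, so its expected remaining quadratic variation is at most $y(1-y)\le y$. Since $\mathbb Ey=\pi_i$,
$$\mathbb E\sum_{\text{moves}}\xi^2a_i^2\le\pi_i .\tag{5}$$
Let $e_t$ be the expected sum of $\xi^2\|a\|^2$ over stages $1,\dots,t$. Only indices $i\le t$ contribute, so $e_t\le s_t$.

Consider the end of stage $t$. The coordinates $j>t$ have changed only through the vectors $b$. Orthogonality of martingale increments and (M2) give
$$\mathbb E\sum_{j>t}(x_j-\pi_j)^2/\pi_j\le\kappa e_t\le\kappa s_t .$$
Each $j>t$ outside $R$ contributes exactly $\pi_j$ to this sum. Therefore $\mathbb ED\le\eta(1+\kappa)s_t$. Since (2) fails at this moment,
$$\mathbb E|F|\le\frac{\eta(1+\kappa)+\alpha}{1-\eta/\kappa-1/\beta}\,s_t .$$

An index $i\le t$ in the final support must now belong to $F$ or have $x_i\ge1$. The second event has probability at most $\pi_i$ by Markov's inequality. This proves (3) with the indicator of $\{1,\dots,t\}$ in place of $c$. The decreasing vector $c$ is a nonnegative combination of these indicators, so (3) follows.

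For (4), write $x-\pi=M_a+M_b$, where $M_a=\sum\xi a$ and $M_b=\sum\xi b$ are martingale sums. By (M3) and (5),
$$\mathbb EM_a^THM_a\le\beta\operatorname{tr}(H\Pi).$$
The sequence $\nu_t$ is nonincreasing and $e_t\le s_t$. So (M4) and summation by parts give
$$\mathbb EM_b^THM_b\le\kappa\sum_t\nu_t(e_t-e_{t-1})\le\kappa\sum_t\nu_t\pi_t\le\kappa\int_0^\infty\mu_{\lfloor\alpha s\rfloor+1}\,ds=\frac\kappa\alpha\operatorname{tr}(H\Pi).$$
Minkowski's inequality completes the proof. ∎

We now remove the dependence on $c$ and $H$.

**Theorem 4 (Local Carathéodory theorem).** *Every $Z$ has a random accurate coreset $w$ with*
$$\mathbb Ew=\mathbf 1\qquad\text{and}\qquad\Pr[w_i>0]\le7\ell_i\quad\text{for all }i .$$
*One can also ensure $|\operatorname{supp}w|\le r$ always, provided that either $Z$ has an all-ones column or the requirement $\mathbb Ew=\mathbf 1$ is dropped.*

**Theorem 5.** *Let $m\ge1$, $\pi_i=m\ell_i$ and $\varepsilon=16m^{-1/5}$. There is a random accurate coreset with $\mathbb Ew=\mathbf 1$ such that, for all $i$ and all $f\in\mathbb R^n$,*
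$$\Pr[w_i>0]\le(1+\varepsilon)\pi_i,\qquad \operatorname{Var}\Big(\sum_iw_if_i\Big)\le(1+\varepsilon)\min_q\sum_i\frac{(f_i-z_i^Tq)^2}{\pi_i}.$$

*Proof of Theorems 4 and 5.* We begin with Theorem 5. Put $\theta=m^{-1/5}$ and choose
$$\kappa=3\theta^4,\qquad\alpha=\theta^2,\qquad\beta=1+2\theta .$$
The fraction in (3) has numerator at most $5\theta^2$ and denominator at least $2\theta/3-\theta/3$. The factor in (4) is at most $(1+3\theta)^2$. Thus the factors in (3) and (4) are both at most $\gamma=1+15\theta$.

We combine several sweeps by Blackwell's approachability argument [16]. For an output $w$, let $g=\Pi^{1/2}(w-\mathbf 1)$ and
$$Y=\Big(\big(\mathbf 1[w_i>0]/\pi_i-\gamma\big)_i,\ \ gg^T-\gamma I\Big).$$
Use the Euclidean and Frobenius inner products on the two components. The bounds on $x$ give $\|Y\|\le\Gamma$, with $\Gamma$ polynomial in $n$, $m$ and $1/\min_i\ell_i$.

Let $\mathcal K$ be the cone of pairs $(c',H')$ with $c'\ge0$ and $H'\succeq0$. For any such pair, Lemma 3 shows that Sweep$(\Pi^{-1}c',\Pi^{-1/2}H'\Pi^{-1/2})$ satisfies
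$$\mathbb E\langle(c',H'),Y\rangle\le0 .$$

Run $Q$ sweeps, and write $S_j=Y_1+\dots+Y_j$. In run $j+1$, take $(c',H')=(S_j)_+$, the positive part of $S_j$. Since $\|S_+\|=\operatorname{dist}(S,-\mathcal K)$,
$$\mathbb E\|(S_{j+1})_+\|^2\le\mathbb E\|(S_j)_++Y_{j+1}\|^2\le\mathbb E\|(S_j)_+\|^2+\Gamma^2 .$$
Return one of the $Q$ outputs uniformly at random. It is accurate and unbiased, and convexity gives $\|(\mathbb EY)_+\|\le\Gamma/\sqrt Q$. For $Q\ge(\Gamma/\theta)^2$ we obtain
$$\Pr[w_i>0]\le(1+16\theta)\pi_i,\qquad\operatorname{Cov}(w)\preceq(1+16\theta)\Pi^{-1}.$$
The sum $\sum_iw_iz_i^Tq$ is constant, so $z_i^Tq$ may be subtracted from $f_i$. This proves Theorem 5.

For Theorem 4, take $m=1$, $H=0$ and $\kappa=1+\sqrt2$. The factor in (3) is then $\gamma=4+2\sqrt2$. Repeat the argument with only the first component of $Y$ and with $Q\ge36\Gamma^2$. This suffices because $\gamma+1/6<7$.

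Theorem 1 reduces each outcome to at most $r$ points of its own support. If $Z$ has an all-ones column, the accurate coresets form a bounded polytope whose vertices have at most $r$ nonzero entries. In that case write each outcome as a convex combination of vertices and sample one. This preserves the mean and cannot enlarge the support. ∎

### 3.2 Regularized Regression

For even $p$, let $d_i\in\mathbb R^{d+1}$ be the $i$th point together with its label, and let $\tilde X$ have rows $z_i=\operatorname{vec}(d_i^{\otimes p})$. The Kernelization of [1] is
$$\hat X=\begin{pmatrix}\tilde X\\ \lambda T\end{pmatrix},$$
where the diagonal matrix $T$ encodes the penalty. The weights that a coreset gives to the rows of $\lambda T$ define its new penalty. We use only that $T$ vanishes at the pure label coordinate $e_*$ and that its other diagonal entries have modulus at least $1$.

**Corollary 6.** *Let $\sigma_j$ be the singular values of $\tilde X$, and let $s$ be the positive solution of*
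$$s=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda^2s/n}.$$
*Then $\hat X$ has an accurate coreset with at most $16s+7$ data rows.*

*Proof.* By Theorem 4, it suffices to show that the data rows have total Lewis weight at most $1+9s/4$ in $\hat X$.

Let $L$ be a Lewis position of $\hat X$, extended by zero on the orthogonal complement of the row span. Since $\ell_i\le1$, equation (1) gives $\lambda^2LT^2L^T\preceq I$. Hence $\|Lo\|\le\|o\|/\lambda$ for all $o\perp e_*$.

For a subspace $V$, let $P$ project onto the orthogonal complement of $L(V+\mathbb Re_*)$. Summing over the data rows and using (1),
$$\sum_i\ell_i\le\dim V+1+\sum_i\ell_i\|Pu_i\|^2\le\dim V+1+\sum_i\|PLz_i\|\le\dim V+1+\frac1\lambda\sum_i\operatorname{dist}(z_i,V).$$

Let $V$ be spanned by the right singular vectors of $\tilde X$ with $\sigma_j^2\ge\lambda^2s/n$. Write $s=s'+s''$ for the contributions of these singular values and of the others. Then $\dim V\le2s'$ and $\sum_i\operatorname{dist}(z_i,V)^2\le2\lambda^2ss''/n$. By Cauchy–Schwarz, the last term in the display is at most $\sqrt{2ss''}\le2s''+s/4$. The total is at most $1+9s/4$. ∎

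### 3.3 Generative Models

Consider a model with $k$ latent variables, and fix the whitening matrix as in [1]. Let $z_i$ be the whitened symmetric third moment of sample $i$, with a coordinate $1$ appended.

Theorem 4 preserves the whitened tensor with at most $\binom{k+2}3+1$ samples, the same size as in [1]. In addition, the coreset is unbiased for every additive statistic, including the log-likelihood. If the samples are documents of lengths $c_i$, its expected total length is at most $7\sum_ic_i\ell_i$.

With $O(k^3)$ samples in expectation, Theorem 5 also bounds the variance of the log-likelihood estimate by its residual after a fit by the kernel coordinates.

### 3.4 Online Accurate Coresets

Now the rows arrive one at a time. Each is either *admitted* or discarded for good. Stored rows may be reweighted or permanently evicted, and must always form an accurate coreset of the rows seen so far. We assume that all rows have first coordinate $1$. Appending this coordinate raises the rank by at most one.

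Put $\tau=1/24$. Call $i\in\operatorname{supp}w$ *light* if $\ell:=\ell_i(w)\le\tau/2$. For such an $i$, use the Lewis position of $w$ to define, on $\operatorname{supp}w$,
$$w_j^\xi=w_j\Big(1+\xi\big(\mathbf 1[j=i]-\ell\langle u_j,u_i\rangle\big)\Big).$$
Write $w^-$ for $\xi=-1/(1-\ell)$ and $w^+$ for $\xi=\tau/\ell$. The first deletes row $i$, and the second raises its weight.

**Lemma 7.** *Both $w^-$ and $w^+$ are nonnegative, have the same weighted sum as $w$, and have supports with the same span as that of $w$. For some $0<\omega\le\ell/\tau$,*
$$\omega\,\Phi(w^+)+(1-\omega)\,\Phi(w^-)\ge\Phi(w)-5\tau\ell .$$

*Proof.* In this proof write $\ell_j=\ell_j(w)$. Both choices satisfy $|\xi|\ell\le\tau$, so the weights with $j\ne i$ stay positive. By (1), the change in $\sum_jw_jLz_j$ is $\xi(\ell u_i-\ell u_i)=0$.

Put $a_j=\langle u_j,u_i\rangle$ and $K=\sum_j\ell_ja_ju_ju_j^T$. Using $a_ja_k\le(a_j^2+a_k^2)/2$ and (1),
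$$\|K\|_F^2=\sum_{j,k}\ell_j\ell_ka_ja_k\langle u_j,u_k\rangle^2\le\sum_j\ell_ja_j^2=1 .$$
So $J=u_iu_i^T-K$ has $\|J\|_F\le2$. Moreover,
$$\sum_jw_j^\xi(Lz_j)u_j^T=I+\xi\ell J .$$
This matrix is positive definite, so the span $E$ is preserved.

For any $L'\in GL(E)$, the triangle inequality and the bound $\sigma\ge1+\log\sigma$ on singular values give
$$\sum_jw_j^\xi\|L'z_j\|\ge\|L'L^{-1}(I+\xi\ell J)\|_*\ge\dim E+\log\big|\det\big(L'L^{-1}(I+\xi\ell J)\big)\big| .$$
Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, it follows that
$$\Phi(w^\xi)-\Phi(w)\ge\log\det(I+\xi\ell J)\ge\xi\ell\operatorname{tr}J-4\xi^2\ell^2 .$$
Choose $\xi=\tau/\ell$ with probability $\omega=\ell/(\tau(1-\ell)+\ell)\le\ell/\tau$, and the other value otherwise. Then $\mathbb E\xi=0$ and $4\ell^2\,\mathbb E\xi^2=4\tau\ell/(1-\ell)\le5\tau\ell$. ∎

**Algorithm 2: Online Accurate Coreset**

Start with the empty coreset, for which $\Phi=0$. When $z_t$ arrives:

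1. Record $\Phi_0=\Phi(w)$, and set $w_t=1$.
2. If $t$ is not light, admit it. If it is light and $\Phi(w^-)\ge\Phi_0$, discard it by setting $w\leftarrow w^-$. Otherwise admit it and set $w\leftarrow w^+$.
3. While some stored row is light, evict it by $w\leftarrow w^-$ if $\Phi(w^-)\ge\Phi(w)-6\tau^2$, and otherwise set $w\leftarrow w^+$.

**Algorithm Description.** The potential $\Phi$ measures how much room the stored rows have to absorb new ones. A light arrival is absorbed if this costs no room. Otherwise it is admitted with an inflated weight, which creates a constant amount of room.

**Theorem 8.** *Suppose $\|z_t\|\le\Delta$ for all $t$. For each of the $r$ rows that increase the rank, let $h_t$ be its distance from the span of the earlier rows, and let $h$ be the geometric mean of these distances. After every arrival, Algorithm 2 holds an accurate coreset with fewer than $48r$ rows. In total it admits at most*
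$$96\,r\log\frac{e\,n\Delta}{r\,h}$$
*rows. For integer rows, $h\ge1$.*

*Proof.* Accuracy follows from Lemma 7. Let $\Psi=\Phi(w)-\sum\log h_t$, where the sum runs over the rank increases so far. We first show that every admission raises $\Psi$ by at least $\tau/2$.

Suppose $z_t$ lies outside the previous span $E$. Then $\ell_t(w)=1$ by (1), so it is admitted. In the definition of $\Phi$ we may assume $LE=E$, after composing $L$ with an orthogonal map. With $\delta=\operatorname{dist}(Lz_t,E)$, we have $|\det L|=|\det(L|_E)|\,\delta/h_t$. The objective is thus at least $\Phi_0+\delta-\log\delta+\log h_t$, and $\Psi$ rises by at least $1$.

Suppose instead that $z_t\in E$, and let $\ell=\ell_t(w)$ after step 1. Using the new Lewis position as a candidate for the old weights shows that $\Phi(w)\ge\Phi_0+\ell$. This settles the case where $t$ is not light. If $t$ is light and admitted, then $\Phi(w^-)<\Phi_0$, so Lemma 7 gives
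$$\omega\,(\Phi(w^+)-\Phi_0)\ge\ell(1-5\tau).$$
The gain is therefore at least $\tau(1-5\tau)\ge\tau/2$.

A discarded arrival does not lower $\Psi$, and an eviction lowers it by at most $6\tau^2$. When step 3 chooses $w^+$, Lemma 7 and $\omega\le1/2$ give
$$\omega\,(\Phi(w^+)-\Phi(w))\ge3\tau^2-\tfrac52\tau^2,$$
so $\Psi$ rises by at least $\tau^2$.

At time $t$ the weights sum to $t$. If $r_t$ is the current rank, the candidate $L=\frac{r_t}{t\Delta}I$ gives $\Phi(w)\le r_t\log(et\Delta/r_t)$. Since only finitely many evictions are possible, step 3 terminates. At that point every stored row has Lewis weight above $1/48$, which gives the size bound.

If $A$ rows are admitted, at most $A$ are evicted. Hence
$$A/96=A(\tau/2-6\tau^2)\le\Psi\le r\log\frac{e\,n\Delta}{rh}.$$
Finally, $h^{2r}$ is the Gram determinant of the rank-increasing rows. For integer rows it is a positive integer. ∎

## 4 Examples and Lower Bounds

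### 4.1 The Choice of Scores

**Proposition 9.**

1. *In Theorem 4, the constant $7$ cannot be replaced by a number below $2$.*
2. *If $q\ne1$, the theorem fails for $\ell_q$ Lewis weights with every constant. This includes leverage scores, the case $q=2$.*
3. *Let $\pi$ be any positive vector. If an unbiased random accurate coreset has $\Pr[w_i>0]\le\pi_i$ for all $i$ and $\operatorname{Cov}(w)\preceq\Pi^{-1}$, then $\pi_i\ge\ell_i$ for all $i$.*

*Proof.* In dimension one, the $\ell_q$ Lewis weights are $|z_i|^q/\sum_j|z_j|^q$. If $\sum_iz_i>0$, every accurate coreset contains a positive row.

For part 1, take the rows $1+\delta$ and $-1$, and let $\delta\downarrow0$.

For part 2, start with the rows $2$ and $-1$. Split the first into $M$ equal parts if $q>1$, and split the second if $q<1$. As $M\to\infty$, the total score of the positive rows tends to $0$.

For part 3, let $P$ project onto the column space of $\Pi^{-1/2}Z$, and let $g=\Pi^{1/2}(w-\mathbf 1)$. Accuracy gives $Pg=0$, so $\operatorname{Cov}(g)\preceq I-P$. Cauchy–Schwarz gives $\mathbb Ew_i^2\ge1/\pi_i$, so $\operatorname{Var}(g_i)\ge1-\pi_i$. Therefore $P_{ii}\le\pi_i$. Let $i$ attain $\rho=\max_j\ell_j/\pi_j$. By (1),
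$$P_{ii}=\frac{\ell_i^2}{\pi_i}\,u_i^T\Big(\sum_j\frac{\ell_j^2}{\pi_j}u_ju_j^T\Big)^{-1}u_i\ge\frac{\ell_i^2}{\pi_i\rho}=\ell_i .$$
Hence $\rho\le1$. ∎

### 4.2 Ridge Regression

Theorem 3 of [1] bounds the number of selected data points in terms of $\sum_j\sigma_j^2/(\sigma_j^2+\lambda^2)$. The following example shows that this needs correcting.

Let $p=2$ and $\lambda=1/2$. For each pair $a<b$ in $[d]$, take $M$ copies of $(e_a+e_b)/\sqrt M$ with label $0$. In [1], one of the two columns of $\hat X$ indexed by this pair has regularizer entry $-\lambda$. That column sums to $1/2$, and its only positive entries come from these $M$ copies. So every accurate coreset of $\hat X$ contains at least $\binom d2$ data points.

On the other hand, $\sum_j\sigma_j^2=4\binom d2/M$, so the sum in [1] tends to $0$ as $M\to\infty$. In Corollary 6 we have $s\le\operatorname{rank}\tilde X=\binom d2$, so that bound is tight here up to a constant.

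### 4.3 Streams of Moment Tensors

**Proposition 10.** *Let $p\ge2$ and $g,J\ge1$ be integers, and put $d=(p+1)g$. There is a stream of $n=g^p(2^J-1)$ points in $\{0,\dots,2^J-1\}^d$ with the following property. Any sequence of accurate coresets for the $p$th moment tensors of its prefixes uses at least $g^pJ$ distinct points, even if the stream is known in advance.*

*Proof.* Index the standard basis as $e_{b,a}$, with $0\le b\le p$ and $a\in[g]$. For each $(a_1,\dots,a_p)\in[g]^p$, present the block of points
$$j\,e_{0,a_1}+e_{1,a_1}+e_{2,a_2}+\dots+e_{p,a_p},\qquad j=1,\dots,2^J-1,$$
in increasing order of $j$.

On this block, the tensor entry indexed by $((1,a_1),(2,a_2),\dots,(p,a_p))$ equals $1$. The entry with $(0,a_1)$ in place of $(1,a_1)$ equals $j$. Both entries vanish on all other blocks.

After $t$ points of the block, the weighted mean of the retained values of $j$ must therefore be $(t+1)/2$. Taking $t=2^b-1$ forces a retained point with $2^{b-1}\le j<2^b$. These ranges are disjoint for $b=1,\dots,J$. ∎

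On this stream, $g^p\le r\le d^p+1$ and $\log\Delta=O_p(J)$. Theorem 8 gives $O_p(d^pJ)$ admissions, which matches the lower bound.

## 5 Conclusion

Carathéodory's theorem holds point by point, up to a constant, when the rank is divided according to the $\ell_1$ Lewis weights. This controls the cost of accurate coresets and gives a valid size bound for regularized regression. The same weights lead to an optimal online construction. The best constant in Theorem 4 lies between $2$ and $7$, and we leave its value open. We also do not know the best exponent of $m$ in Theorem 5.
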